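\documentclass{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Leg}{\mathcal{L}}
\newcommand{\Per}{\mathcal{P}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[REGULARIZERS FOR THE PROXIMAL-PROJECTION METHOD]{LEGENDRE REGULARIZERS FOR THE PROXIMAL-PROJECTION METHOD: AN EXACT CRITERION AND A DIMENSION DICHOTOMY}
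\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Bregman distance, $D_f$-Lipschitz operator, Legendre function, monotone operator, Perron method, proximal-projection method, relative Lipschitz continuity, Tikhonov-Browder regularization, universal regularizer, variational inequality.}

\begin{abstract}
We determine which Legendre functions make the proximal-projection method, run with a constant step, solve all regularized variational inequalities of a given monotone operator in a reflexive Banach space. A three-point Lipschitz inequality is necessary and sufficient, and it forces a linear rate. We then prove that every continuous monotone operator admits such a function if and only if the space has finite dimension. In particular, on $\R^d$ the explicit method can be made linearly convergent with no Lipschitz or H\"older condition on the operator. On $L^p[0,1]$, every Lipschitz monotone operator admits such a function if and only if $p\le 2$. No single function serves all operators, which answers a question of Butnariu and Kassay.
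\end{abstract}

\maketitle

\section{Introduction}

Throughout, $X\ne\{0\}$ is a real reflexive Banach space with dual $X^*$. We write $\Leg(X)$ for the set of Legendre functions $f$, in the sense of \cite{BBC}, with $\dom f=X$ and $\dom f^*=X^*$. These are the continuous, strictly convex, G\^ateaux differentiable functions $f:X\to\R$ for which every $f-\xi$, $\xi\in X^*$, has bounded sublevel sets. The Bregman distance and its symmetrization are
\begin{align*}
D_f(y,x)&=f(y)-f(x)-\ip{\nabla f(x)}{y-x},\\
\sigma_f(x,y)&=D_f(x,y)+D_f(y,x)=\ip{\nabla f(x)-\nabla f(y)}{x-y}.
\end{align*}
For a nonempty closed convex set $C\subseteq X$, let $\Proj_C^f\xi$ be the unique minimizer of $f-\xi$ on $C$. It is the point $p\in C$ characterized by
\begin{equation}\label{proj}
\ip{\xi-\nabla f(p)}{y-p}\le0,\quad\forall y\in C.
\end{equation}

We consider the Tikhonov-Browder regularization of a monotone variational inequality.

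\begin{problem}\label{P}
Given a monotone operator $B:X\to2^{X^*}$ with $\dom B=X$, a nonempty closed convex set $C\subseteq X$, a vector $b\in X^*$ and a number $\alpha>0$, find $z\in C$ and $\zeta\in Bz$ such that
\[
\ip{\zeta+\alpha\nabla f(z)-b}{y-z}\ge0,\quad\forall y\in C.
\]
\end{problem}

The \emph{proximal-projection method} with step $\lambda>0$ for this problem is
\begin{equation}\label{alg}
x^0\in C,\qquad x^{k+1}\in\Proj_C^f\big(\nabla f(x^k)-\lambda\,[Bx^k+\alpha\nabla f(x^k)-b]\big).
\end{equation}
Each step evaluates $B$ once and solves one convex minimization problem. For $\lambda=1$ and $b=0$ this is the procedure of Butnariu and Kassay \cite[Corollary 4.3]{BK}. A general $\lambda$ amounts to multiplying the data by $\lambda$.

\begin{definition}
A function $f\in\Leg(X)$ is a \emph{regularizer} of $B$ if for every $\alpha>0$ there is $\lambda>0$ such that, for all $b$ and $C$, every sequence generated by \eqref{alg} converges weakly to a solution of Problem \ref{P}.
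\end{definition}

A regularizer may depend on the operator. It may not depend on the constraint set or on the right-hand side, and so it cannot be built around the solution.

The main question of \cite{BK} is how $f$ should be fitted to the data so that the method converges. That paper gives sufficient conditions in terms of $D_f$-firmness. At the end of its Section 4 it raises the question of a \emph{universal regularizer}, one that would work for every monotone operator.

The use of projections relative to $f$ in such methods goes back to Alber \cite{Alber}. The known convergence theorems with constant steps are of two kinds. Those of the first kind assume that $B$ is Lipschitz or cocoercive and that $f$ is strongly convex. Examples are the linear rate for \eqref{alg} obtained, under the name of magnetic mirror descent, in \cite{Sokota}, and the results for $2$-uniformly convex spaces in \cite{IT,Shehu}. Those of the second kind assume an inequality linking $B$ with $f$. For gradients this is relative smoothness \cite{BBT,LFN}. For monotone operators there are area convexity \cite{Sherman}, relative Lipschitz continuity \cite{CST,Stonyakin}, a common relaxation of the two \cite{JT}, and the condition of B\`ui and Combettes \cite{BC}. All of these are sufficient conditions. We know of no earlier proof that a condition of this kind is necessary, or that a function satisfying it exists for a general continuous monotone operator.

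The purpose of this work is to settle both points. Theorem \ref{T3} shows that $f$ is a regularizer of $B$ if and only if $B$ is single-valued and, for some $K>0$,
\begin{equation}\label{L}
\ip{Bx-Bz}{x-y}\le K\,[\sigma_f(x,z)+D_f(y,x)],\quad\forall x,y,z\in X.
\end{equation}
This is the condition of Cohen, Sidford and Tian \cite{CST} with one distance symmetrized. It already follows if, for one pair $\alpha,\lambda$, the method has no cycles of period two or three on segments and triangles. In turn, it implies linear convergence for every $\alpha$. It follows that there is no universal regularizer (Corollary \ref{C31}).

This leaves the question of whether each operator has a regularizer of its own. For the gradient of a convex function $g$ the answer is trivially yes: add $g$ to any member of $\Leg(X)$. A general monotone operator has no potential. Its derivative may be a singular measure, and the skew part of the derivative may be unbounded on every open set. Our main result is Theorem \ref{T5}:
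\begin{quote}
\emph{every continuous monotone operator on $\R^d$ has a strongly convex regularizer.}
\end{quote}
We obtain it from a fully nonlinear equation which prescribes the quotient $\det(D^2f+DB)/\det D^2f$. This equation yields a convex function whose Hessian bounds the whole matrix $DB$. The harder task is to make the function differentiable, as a Legendre function must be, and this is where the continuity of $B$ is used.

Finite dimension is essential. By Theorem \ref{T41}, every infinite-dimensional reflexive space carries a bounded, uniformly continuous monotone operator with no regularizer. By Theorem \ref{T42}, on $L^p[0,1]$ with $p>2$ there is even a Lipschitz one. For this method, therefore, the customary restriction to $p\le2$ cannot be removed by any choice of $f$.

Our results concern existence and convergence, and we make no claim about computational cost. The regularizer of Theorem \ref{T5} is not given by a formula, and the step allowed by Theorem \ref{T3} is very small when $K/\alpha$ is large.

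Section 2 develops the inequality \eqref{L}. Section 3 contains the convergence analysis. Sections 4 and 5 treat spaces of infinite and of finite dimension, respectively.

\section{$D_f$-Lipschitz Operators}

In this section $f$ is any continuous, convex, G\^ateaux differentiable function on $X$. We show that \eqref{L} improves itself, and we give two ways of verifying it.

\subsection{The notion and its self-improvement}

\begin{definition}
An operator $B:X\to X^*$ is \emph{$D_f$-Lipschitz with constant $K$} if it satisfies \eqref{L}.
\end{definition}

Taking $y=z$ in \eqref{L} gives
\begin{equation}\label{two}
\ip{Bx-Bz}{x-z}\le2K\sigma_f(x,z).
\end{equation}
Nothing changes if we subtract an affine function from $f$ and a constant from $B$. To \emph{normalize at $x$} means to arrange in this way that $f(x)=0$ and $\nabla f(x)=Bx=0$. Then $f=D_f(\cdot,x)\ge0$.

When $f$ is quadratic, Young's inequality makes the coefficient of $\sigma_f$ in \eqref{L} as small as we like. The next lemma is a substitute for general $f$.

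\begin{lemma}\label{self}
Let $B$ be monotone and $D_f$-Lipschitz with constant $K$. For $0<\eta\le\frac12$ and all $x,y,z\in X$,
\[
\ip{Bx-Bz}{z-y}\le48K\big[\eta\,\sigma_f(x,z)+\eta^{-1}e^{1/\eta^2}D_f(y,x)\big].
\]
\end{lemma}

\begin{proof}
Normalize at $x$. Put $\tau=e^{-1/\eta^2}$ and $E=\sigma_f(x,z)+f(y)/(\eta^2\tau)$. We must show that $\ip{Bz}{y-z}\le48K\eta E$. Let
\[
y'=\eta x+(1-\eta)y,\qquad w_s=y'+s(z-y'),\qquad\varphi(s)=f(w_s),
\]
so that $0\le\varphi(s)\le f(y)+s\,\sigma_f(x,z)$ on $[0,1]$. The function
\[
\delta(s):=D_f(y',w_s)=\int_0^s[\varphi'(s)-\varphi'(r)]\,dr
\]
is nondecreasing, and $\delta(s)/s^2$ is the derivative of $(\varphi(s)-\varphi(0))/s$. Hence
\[
\int_\tau^1\frac{\delta(s)}{s^2}\,ds\le\sigma_f(x,z)+\frac{f(y)}{\tau}\le E.
\]
Since $\int_\tau^1ds/s=\eta^{-2}$, there is $s\in[\tau,1]$ with $\delta(s)\le\eta^2sE$. We also have $f(y)\le\eta^2sE$.

Put $w=w_s$ and $p=w_{\eta s}$. For any $u\in X$,
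\[
\eta D_f(x,u)+(1-\eta)D_f(y,u)=D_f(y',u)+(1-\eta)f(y)-f(y')\le D_f(y',u)+f(y).
\]
Thus $D_f(x,w)$ and $D_f(x,p)$ are at most $2\eta sE$. Moreover,
\begin{align*}
\sigma_f(w,p)&\le s[\varphi'(s)-\varphi'(\eta s)]\le\delta(s)/\eta\le\eta sE,\\
\sigma_f(p,x)&=f(p)+D_f(x,p)\le4\eta sE.
\end{align*}
Using monotonicity twice, and then \eqref{L} and \eqref{two}, we get
\begin{align*}
\ip{Bw}{p-w}&\le\ip{Bw}{p-x}\le\ip{Bw-Bp}{w-x}+\ip{Bp}{p-x}\\
&\le K[\sigma_f(w,p)+D_f(x,w)]+2K\sigma_f(p,x)\le11K\eta sE.
\end{align*}
Now $p-w=(1-\eta)s(y'-z)$, and $w$ lies on the segment $[y',z]$. Therefore $\ip{Bz}{y'-z}\le\ip{Bw}{y'-z}\le22K\eta E$. Finally,
\[
(1-\eta)\ip{Bz}{y-z}=\ip{Bz}{y'-z}+\eta\ip{Bz}{z-x}\le24K\eta E.\qedhere
\]
\end{proof}

\subsection{Two criteria}

For $p_1,p_2,p_3\in X$, with indices taken modulo $3$, put
\begin{align*}
\Gamma(p_1,p_2,p_3)&=\textstyle\sum_j\ip{Bp_j}{p_{j+1}-p_j},\\
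\Omega(p_1,p_2,p_3)&=\sup\big|\ip{\nabla f(u)-\nabla f(v)}{p_j-p_l}\big|.
\end{align*}
The supremum is over all $j,l$ and all $u,v$ in the convex hull of the three points.

\begin{lemma}\label{tri}
Let $B:X\to X^*$ be monotone and let $\kappa>0$. Suppose that
\begin{enumerate}
\item[(a)] $\ip{Bx-Bz}{x-z}\le\kappa\,\sigma_f(x,z)$ for all $x,z$;
\item[(b)] $\Gamma\ge-3\kappa\Omega$ for every affinely independent triple.
\end{enumerate}
Then $B$ is $D_f$-Lipschitz with constant $258\kappa$.
\end{lemma}

\begin{proof}
For a collinear triple, (a) gives $|\ip{Bp_j-Bp_1}{p_{j+1}-p_j}|\le\kappa\Omega$, so (b) holds for all triples. By monotonicity, $\Gamma(p_1,p_2,p_3)+\Gamma(p_1,p_3,p_2)\le0$. Hence $\Gamma\le3\kappa\Omega$ as well.

Given $x,y,z$, normalize at $x$. Let $E=\sigma_f(x,z)+D_f(y,x)$, and let $\Delta$ be the convex hull of $x,y,z$. Then $0\le f\le sE$ on $x+s(\Delta-x)$ for $0\le s\le1$. Put
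\[
m=\tfrac12(x+y),\qquad p=\tfrac12(m+z),\qquad q=\tfrac14(3m+z).
\]
Points $w'\in[p,q]$ have barycentric coordinates at least $\frac14$, so $w'\pm\frac14v\in\Delta$ for all $v\in\Delta-\Delta$. At $w=x+s(w'-x)$, $0<s\le 1$, convexity gives
\[
\pm\tfrac s4\ip{\nabla f(w)}{v}\le f(w\pm\tfrac s4v)-f(w)\le sE.
\]
Hence $\Omega(x,p,q)\le8E$, and
\[
\ip{Bp}{q-p}=\Gamma(x,p,q)+\ip{Bq}{q-x}\le4\kappa\,\Omega(x,p,q)\le32\kappa E.
\]
Since $q-p=\frac14(m-z)$, monotonicity gives $\ip{Bz}{m-z}\le\ip{Bp}{m-z}\le128\kappa E$. Therefore
\[
\ip{Bz}{y-x}=2\ip{Bz}{m-z}+2\ip{Bz}{z-x}\le258\kappa E.\qedhere
\]
\end{proof}

The second criterion is infinitesimal. We say that a convex function $f$ on $\R^d$ \emph{controls} a continuous map $B:\R^d\to\R^d$ if, in the sense of distributions,
\begin{equation}\label{control}
\ip{DB\,h}{k}\le D^2f(h,h)+D^2f(k,k),\quad\forall h,k\in\R^d.
\end{equation}
This condition is local. It is preserved when $B$ is replaced by $-B$, and when pairs $(f,B)$ are added, mollified, or passed to locally uniform limits.

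\begin{lemma}\label{inf}
If a convex function $f\in C^1(\R^d)$ controls a continuous monotone operator $B$, then $B$ is $D_f$-Lipschitz.
\end{lemma}

\begin{proof}
We check the hypotheses of Lemma \ref{tri} with $\kappa=3$. Since the resulting constant is absolute, we may mollify and assume that $f$ and $B$ are smooth. Taking $k=h$ in \eqref{control} gives (a), even with the constant $2$.

For (b), parametrize the triangle by the standard triangle, of area $\frac12$, using the edges $p_2-p_1$ and $p_3-p_1$. Let $H$ be the Hessian of $f$ in these coordinates, and let $\varpi$ be the curl of the $1$-form $B$. For every basis $h,k$ of determinant one, \eqref{control} gives $|\varpi|\le2[H(h,h)+H(k,k)]$. Minimizing over such bases yields $|\varpi|\le4\sqrt{\det H}$.

The gradient image of the triangle lies in a square of side $\Omega$, so $\int\det H\le\Omega^2$. By the formula of Stokes and the Cauchy-Schwarz inequality, the circulation of $B$ around the triangle is at most $3\Omega$ in absolute value. By monotonicity and (a), the integral of $B$ from $p_j$ to $p_{j+1}$ exceeds $\ip{Bp_j}{p_{j+1}-p_j}$ by at most $2\Omega$. Thus $\Gamma\ge-9\Omega$.
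\end{proof}

\section{Convergence Analysis of the Proximal-Projection Method}

\subsection{A necessary and sufficient condition}

For continuous maps of a compact interval into itself, Coppel \cite{Coppel} showed that all orbits converge when there are no cycles of period two. In the theorem below, periods two and three play a similar role.

\begin{theorem}\label{T3}
Let $f\in\Leg(X)$ and let $B:X\to2^{X^*}$ be monotone with $\dom B=X$. The following statements are equivalent:
\begin{enumerate}
\item[(a)] $f$ is a regularizer of $B$;
\item[(b)] there are $\alpha,\lambda>0$ such that, for every $b$ and every segment or triangle $C$, the method \eqref{alg} generates no nonconstant sequence of period two or three;
\item[(c)] $B$ is single-valued and $D_f$-Lipschitz.
\end{enumerate}
Suppose that \emph{(c)} holds with constant $K$. Given $\alpha>0$, let
\begin{equation}\label{step}
\eta=\min\Big\{\frac12,\frac{\alpha}{96K}\Big\},\qquad0<\lambda\le\min\Big\{\frac1{2\alpha},\frac{\eta\,e^{-1/\eta^2}}{96K}\Big\}.
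\end{equation}
Then, for all $b$ and $C$, Problem \ref{P} has a unique solution $z$, and
\begin{equation}\label{rate}
V(x^{k+1})\le\big(1-\tfrac12\lambda\alpha\big)V(x^k),\quad\text{where }V(x)=D_f(z,x)+\lambda\alpha D_f(x,z).
\end{equation}
\end{theorem}

\begin{proof}
Write $\mu=\lambda\alpha$. Clearly (a) implies (b). Assume (b).

\smallskip
\emph{Claim 1: $\mu<2$, $B$ is single-valued, and $\lambda\ip{Bx-Bz}{x-z}\le2\sigma_f(x,z)$.}

Let $x\ne z$, $\xi\in Bx$, $\zeta\in Bz$ and $C=[x,z]$. By \eqref{proj}, the method can move from $x$ to $z$ and back if
\begin{align*}
\ip{(1-\mu)\nabla f(x)-\lambda\xi+\lambda b-\nabla f(z)}{x-z}&\le0,\\
\ip{(1-\mu)\nabla f(z)-\lambda\zeta+\lambda b-\nabla f(x)}{x-z}&\ge0.
\end{align*}
Some $b$ satisfies both inequalities as soon as $(2-\mu)\sigma_f(x,z)\le\lambda\ip{\xi-\zeta}{x-z}$. Hence
\[
0\le\lambda\ip{\xi-\zeta}{x-z}<(2-\mu)\sigma_f(x,z).
\]
If $\xi,\xi'\in Bx$, $h\in X$, $s>0$ and $\zeta_s\in B(x+sh)$, it follows that
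\[
\lambda\ip{\xi'-\xi}{h}\le\lambda\ip{\zeta_s-\xi}{h}\le2\ip{\nabla f(x+sh)-\nabla f(x)}{h}.
\]
The right side tends to $0$ with $s$, so $\xi'=\xi$.

\smallskip
\emph{Claim 2: $\lambda\Gamma>-6\Omega$ for every affinely independent triple $p_1,p_2,p_3$.}

Let $C$ be the triangle with these vertices, and put
\begin{align*}
g_j&=(1-\mu)[\nabla f(p_j)-\nabla f(p_1)]-[\nabla f(p_{j+1})-\nabla f(p_1)],\\
A_j&=\lambda Bp_j+\mu\nabla f(p_1)-\lambda b.
\end{align*}
The method moves from $p_j$ to $p_{j+1}$ if $\ip{g_j-A_j}{p_l-p_{j+1}}\le0$ for $l=j$ and $l=j-1$. The three numbers $\ip{A_j}{p_{j+1}-p_j}$ have sum $\lambda\Gamma$. By affine independence we can choose $b$ so that each of them equals $\lambda\Gamma/3$. Claim 1 then gives $\ip{A_j}{p_j-p_{j-1}}\le\lambda\Gamma/3+2\Omega$. Since $|1-\mu|\le1$, we obtain
\begin{align*}
\ip{g_j-A_j}{p_j-p_{j+1}}&\le2\Omega+\lambda\Gamma/3,\\
\ip{g_j-A_j}{p_{j-1}-p_{j+1}}&\le4\Omega+2\lambda\Gamma/3.
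\end{align*}
If $\lambda\Gamma\le-6\Omega$, this produces a cycle of period three. The claim follows.

\smallskip
The two claims and Lemma \ref{tri}, with $\kappa=2/\lambda$, prove (c).

Now assume (c) and \eqref{step}. If $u\to x$ along a line, then $\sigma_f(x,u)\to0$, so \eqref{L} gives $\limsup\ip{Bx-Bu}{h}\le KD_f(x-sh,x)/s$ for all $h\in X$ and $s>0$. Letting $s\to0$ shows that $B$ is hemicontinuous.

The operator $F=B+\alpha\nabla f-b$ is thus strictly monotone and hemicontinuous. For $x_0\in C$,
\[
\ip{Fx}{x-x_0}\ge\alpha[f(x)-f(x_0)]+\ip{Bx_0-b}{x-x_0},
\]
which is positive for large $\|x\|$. By the Browder-Hartman-Stampacchia theorem \cite[Chapter III]{KS}, these properties ensure that Problem \ref{P} has a unique solution $z$.

Let $x=x^k$ and $y=x^{k+1}$. Testing \eqref{proj} with $z$ gives
\[
\ip{\nabla f(y)-(1-\mu)\nabla f(x)-\mu\nabla f(z)}{z-y}+\lambda\ip{Bx-Bz+Fz}{z-y}\ge0.
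\]
We have $\ip{\nabla f(y)-\nabla f(x)}{z-y}=D_f(z,x)-D_f(z,y)-D_f(y,x)$. Therefore
\[
V(y)+(1-\mu)D_f(y,x)\le(1-\mu)D_f(z,x)+\lambda\ip{Bx-Bz}{z-y}+\lambda\ip{Fz}{z-y}.
\]
By Lemma \ref{self} and \eqref{step}, the middle term on the right is at most $\frac\mu2\sigma_f(x,z)+\frac12D_f(y,x)$. Since $\mu\le\frac12$, we arrive at
\begin{equation}\label{lyap}
V(x^{k+1})\le(1-\tfrac\mu2)V(x^k)+\lambda\ip{Fz}{z-x^{k+1}}.
\end{equation}
The last term is nonpositive, and \eqref{rate} follows. The function $D_f(\cdot,z)$ is weakly lower semicontinuous, has bounded sublevel sets, and vanishes only at $z$. Hence $x^k\rightharpoonup z$, which proves (a).
\end{proof}

\subsection{Consequences of Theorem \ref{T3}}

We call $f$ \emph{strongly convex} if $\sigma_f(x,z)\ge m\|x-z\|^2$ for some $m>0$ and all $x,z$. Then $D_f(y,x)\ge\frac m2\|y-x\|^2$, and \eqref{rate} gives linear convergence in norm.

\begin{corollary}\label{C31}
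Let $f\in\Leg(X)$.
\begin{enumerate}
\item[(a)] There is a continuous gradient of a convex function of which $f$ is not a regularizer. Thus no space has a universal regularizer.
\item[(b)] The function $f$ is a regularizer of all Lipschitz monotone operators if and only if it is strongly convex.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Choose $h,\xi$ with $\ip{\xi}{h}=1$. The nondecreasing function $s\mapsto\ip{\nabla f(sh)}{h}$ has a finite derivative at some $s_0$. The operator $Bx=(\ip{\xi}{x}-s_0)^{1/3}\xi$ violates \eqref{two} for $z=s_0h$ and $x=sh$, $s\to s_0$.

(b) If $f$ is strongly convex, Young's inequality gives \eqref{L} for every Lipschitz operator. Conversely, apply \eqref{two} to the operators $x\mapsto\ip{\xi}{x}\xi$. It shows that the vectors $(x-z)/\sqrt{\sigma_f(x,z)}$, $x\ne z$, form a weakly bounded set. This set is therefore bounded.
\end{proof}

\begin{remark}
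In \cite{BK} a universal regularizer was sought through monotonicity of the map $(x,\zeta)\mapsto(0,\Proj_C^f((1-\alpha)\nabla f(x)-\zeta))$. For fixed $x$, this property and \eqref{proj} force $\Proj_C^f$ to be constant. It holds only when $C$ is a singleton.
\end{remark}

As in the general scheme of \cite{BK}, the constraint set may be replaced by outer approximations, with no condition on their rate of convergence.

\begin{corollary}
Let $B$ be monotone and $D_f$-Lipschitz, and let \eqref{step} hold. Let $C_k\supseteq C$ be closed convex sets such that, whenever $y^k\in C_k$, all weak subsequential limits of $\{y^k\}$ lie in $C$. If the projection defining $x^{k+1}$ in \eqref{alg} is taken onto $C_{k+1}$, then $x^k$ still converges weakly to the solution $z$ of Problem \ref{P}.
\end{corollary}

\begin{proof}
Inequality \eqref{lyap} remains valid because $z\in C_{k+1}$. Since $f^*$ is finite, there is a constant $c$ with $\lambda\ip{Fz}{z-y}\le\frac\mu4V(y)+c$ for all $y$. So \eqref{lyap} shows that $\{V(x^k)\}$, and hence $\{x^k\}$, is bounded. Then $\limsup_k\ip{Fz}{z-x^k}\le0$, and \eqref{lyap} gives $V(x^k)\to0$.
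\end{proof}

\section{Operators without Regularizers in Spaces of Infinite Dimension}

Both constructions below exploit the continuity of $f$ at the origin. The symbol $|\cdot|$ denotes the Euclidean norm.

\subsection{Uniformly continuous operators}

The first construction superposes oscillations of rapidly increasing frequency, in the manner of the laminates used for Korn-type inequalities in \cite{CFM}.

\begin{lemma}\label{lam}
There is $c>0$ with the following property. For every $n$ there is a Lipschitz monotone map $N:\R^n\to[-3,3]^n$ such that any differentiable convex $F$ with
\[
\ip{Na-Na'}{a-a'}\le\sigma_F(a,a'),\quad\forall a,a'\in\R^n,
\]
has Lipschitz constant at least $c\,n^{3/2}$ on $[-2,2]^n$.
\end{lemma}

\begin{proof}
Choose successively smoothed sawtooth functions $s_1,\dots,s_n\in C_c^\infty(-1,1)$ whose derivatives $u_k=s_k'$ satisfy
\[
|u_k|\le1,\qquad\int u_k^2\ge1,\qquad\|s_k\|_\infty\Big(1+\sum_{j<k}\|u_j'\|_\infty\Big)\le\frac1{2n}.
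\]
Let $e:\R\to[-2,2]$ be smooth, Lipschitz and nondecreasing, with $e'=1$ on $[-1,1]$. Define
\[
N_j(a)=e(a_j)+u_j(a_j)\sum_{k>j}s_k(a_k),\qquad u(a)=(u_1(a_1),\dots,u_n(a_n)).
\]
Then $|N_j|\le3$, $\partial_jN_j\ge\frac12u_j^2$, $\partial_kN_j=u_ju_k$ for $k>j$, and $\partial_kN_j=0$ for $k<j$. Hence $\ip{DN\,h}{h}\ge\frac12\ip{u}{h}^2$. So $N$ is monotone, and $D^2F\ge\frac12u\otimes u$ as matrix-valued measures.

Fix a probability density $w$ which is the square of a function in $C_c^\infty(-2,2)$ and equals $\frac13$ on $[-1,1]$. Put $I=\int(w')^2/w<\infty$ and $\rho(a)=\prod_jw(a_j)$. For $j<k$ we have $\partial_j\partial_k(\rho u_ju_k)=\rho u_j'u_k'=\partial_k^2(\rho u_j's_k)$. Consequently,
\begin{align*}
\int\rho\,D^2F(u,u)&=\sum_k\int\rho\Big(u_k^2+2s_k\sum_{j<k}u_j'\Big)\partial_k^2F\\
&\le2\int\rho\,\Delta F=-2\int\ip{\nabla\rho}{\nabla F}\le2L\sqrt{In},
\end{align*}
where $L$ is the Lipschitz constant of $F$ on the cube. The left side is at least $\frac12\int\rho|u|^4\ge n^2/18$.
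\end{proof}

\begin{theorem}\label{T41}
If $X$ has infinite dimension, there is a bounded, uniformly continuous monotone operator $B:X\to X^*$ with no regularizer.
\end{theorem}

\begin{proof}
By Dvoretzky's theorem \cite{Dv}, for each $n$ there is a linear map $U:\R^n\to X$ with $|a|\le\|Ua\|\le2|a|$. Extend the coordinate functionals of its range to $\xi_1,\dots,\xi_n\in X^*$ of norm at most one. With $N$ as in Lemma \ref{lam}, put
\[
B_nx=\frac1n\sum_jN_j\big(n\ip{\xi_1}{x},\dots,n\ip{\xi_n}{x}\big)\,\xi_j.
\]
This operator is monotone, Lipschitz, and bounded by $3$. Hence $B=\sum_{m\ge1}2^{-m}B_{16^m}$ is monotone, bounded and uniformly continuous.

Suppose that $f$ is a regularizer of $B$. Then \eqref{two} holds for $B$, and so for each of its monotone summands. For $n=16^m$, this says that $F(a)=2^{m+1}Kn^2f(Ua/n)$ satisfies the hypothesis of Lemma \ref{lam}.

The function $f$ has some Lipschitz constant $L$ on a neighborhood of the origin. For large $m$ this neighborhood contains $n^{-1}U([-2,2]^n)$. Then $cn^{3/2}\le2^{m+2}KLn=4KLn^{5/4}$, which is false for large $m$.
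\end{proof}

\subsection{Lipschitz operators on $L^p$}

Here the obstruction comes from the skew part of the derivative. The construction is modeled on the map $z\mapsto iz\log|z|$, whose derivative has bounded symmetric part \cite{CH}. The use of martingales to test convex control functions follows \cite{KKV}, where the same threshold $p=2$ appears for representing $C^{1,1}$ functions as differences of convex functions. We regard $\mathbb{C}^n$ as a real Euclidean space.

\begin{lemma}\label{logmap}
Let $R\ge2$. For $z\in\mathbb{C}^n$ put
\[
r_j(z)^2=1+\sum_{l<j}(1-|z_l|)^2+\sum_{l\ge j}|z_l|^2,\qquad N_j(z)=iz_j\log^+\frac{R}{r_j(z)}.
\]
Then $Nz$ has at most $5R^2$ nonzero coordinates, $N$ has Lipschitz constant at most $10+\log R$, and $|\ip{Nz-Nw}{z-w}|\le10|z-w|^2$.
\end{lemma}

\begin{proof}
If $r_j(z)<R$, the vector $(|z_l|)_l$ lies within distance $R$ of the indicator of $\{l<j\}$. Two such indices $j$ differ by less than $4R^2$. This proves the first assertion.

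Put $\ell_j=\log^+(R/r_j)$. Along a line with direction $h$, we have almost everywhere $N_j'=ih_j\ell_j+iz_j\ell_j'$. The vector $(ih_j\ell_j)_j$ is orthogonal to $h$ and has norm at most $|h|\log R$. It remains to show that $|(z_j\ell_j')_j|\le10|h|$.

Write $a_l=|1-|z_l||$, $b_l=|z_l|$, $s_l=\sum_{k\le l}a_k^2$ and $t_l=\sum_{k\ge l}b_k^2$. We have $r_j^2\ge s_l+t_j$ for $l<j$, and $2r_j^2\ge t_l+t_j$ for $l\ge j$. Thus
\[
|z_j\ell_j'|\le\sum_l\frac{b_ja_l}{s_l+t_j}|h_l|+2\sum_l\frac{b_jb_l}{t_l+t_j}|h_l|,
\]
where terms with zero numerator are omitted. Both matrices on the right have norm at most $\pi$. For the first, given $x,y\ge0$, apply Hilbert's inequality
\[
\int_0^\infty\!\!\int_0^\infty\frac{u(s)v(t)}{s+t}\,ds\,dt\le\pi\|u\|_2\|v\|_2
\]
with $u=x_l/a_l$ on $(s_l-a_l^2,s_l)$ and $v=y_j/b_j$ on $(t_j-b_j^2,t_j)$. The second is treated in the same way. Since $3\pi<10$, the proof is complete.
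\end{proof}

\begin{theorem}\label{T42}
Let $1<p<\infty$. Every Lipschitz monotone operator on $L^p[0,1]$ has a regularizer if and only if $p\le2$.
\end{theorem}

\begin{proof}
For $p\le2$ the function $\frac12\|\cdot\|_p^2$ is strongly convex \cite{Xu}, and Corollary \ref{C31}(b) applies.

Let $p>2$, with conjugate exponent $p'$. The assertion is invariant under isomorphisms, so we may use complex-valued functions with the real pairing. Choose disjoint intervals $I_m\subset[0,1]$ of length $2^{-m}$, and put $R_m=2^{4^m}$ and $n_m=R_m^4$. Divide $I_m$ into $n_m$ equal parts. Let $N^{(m)}x$ be the step function on $I_m$ obtained by applying Lemma \ref{logmap}, with $R=R_m$, to the $n_m$ averages of $x$ over these parts.

The difference $N^{(m)}x-N^{(m)}y$ is supported on a set of measure at most $10R_m^{-2}$. By H\"older's inequality,
\[
\|N^{(m)}x-N^{(m)}y\|_{p'}\le(10R_m^{-2})^{1/p'-1/2}(10+\log R_m)\|x-y\|_p.
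\]
These constants are summable and $N^{(m)}0=0$. So $Bx=10x+\sum_mN^{(m)}x$ defines a Lipschitz operator from $L^p$ to $L^{p'}$. It is monotone, by Lemma \ref{logmap} and the disjointness of the $I_m$.

Suppose that $f$ is a regularizer of $B$. Fix $m$, and let $e_1,\dots,e_{n_m}$ be the indicators of the parts of $I_m$. Let $\varepsilon_j$ be independent and uniformly distributed on $\{\pm1,\pm i\}$, and put $Y_j=\sum_{l\le j}\varepsilon_le_l$. For $a=Y_{j-1}$, $h=e_j/2$ and $k=ie_j/2$, the definition of $N_j$ gives
\[
\ip{B(a+h)-Ba}{k}\ge\frac{2^{-m}}{4n_m}\log\frac{R_m}2.
\]
On the other hand, \eqref{L} and the inequality $\sigma_f(a,a+h)\le D_f(a+2h,a)$ give
\[
\ip{B(a+h)-Ba}{k}\le K\sum_{\varepsilon^4=1}D_f(a+\varepsilon e_j,a)=K\sum_{\varepsilon^4=1}[f(a+\varepsilon e_j)-f(a)].
\]
Taking expectations and summing over $j$, we obtain
\[
2^{-m-2}\log(R_m/2)\le4K\,[\mathbb{E}f(Y_{n_m})-f(0)].
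\]
The left side tends to infinity with $m$. The right side tends to zero, because $\|Y_{n_m}\|_p=2^{-m/p}$. This is a contradiction.
\end{proof}

\section{Existence of Regularizers in Spaces of Finite Dimension}

In this section $X=\R^d$. We write $C_d$ for constants depending only on $d$, and $\osc u=\sup u-\inf u$. We first treat smooth operators which are periodic perturbations of the identity, with estimates depending only on their modulus of continuity. The general case then follows by approximation and gluing. We use the area formula and Alexandrov's theorem that a convex function has a second order expansion almost everywhere \cite{EG}.

\subsection{A determinant equation}

Let $H$ be a symmetric positive definite matrix, and let $M$ be a matrix with $\ip{Mh}{h}\ge\frac12|h|^2$ for all $h$. Put
\[
J(H,M)=\frac{\det(H+M)}{\det H}.
\]

\begin{lemma}\label{mat}
\emph{(a)} We have $J\ge1$ and $\ip{Mh}{k}\le J\,[\ip{Hh}{h}+\ip{Hk}{k}]$. In particular, $H\ge I/(4J)$.

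\emph{(b)} The function $\log J$ is convex and nonincreasing in $H$. Moreover, $J((1-\theta)H,M)\le(1-\theta)^{-d}J(H,M)$ for $0<\theta<1$.

\emph{(c)} $|\log J(H,M)-\log J(H,M')|\le2d\,\|M-M'\|$.
\end{lemma}

\begin{proof}
Let $\widetilde M=H^{-1/2}MH^{-1/2}$. As $\widetilde M$ is monotone, the matrix $I+\widetilde M$ has positive determinant and all its singular values are at least $1$. Their product is $J$. So $\|\widetilde M\|\le J+1\le2J$, which gives (a).

Put $N=(I+\widetilde M)^{-1}$, a monotone contraction. For symmetric $S$, the first two derivatives of $s\mapsto\log J(I+sS,\widetilde M)$ at $0$ are
\[
\tr(NS)-\tr S\qquad\text{and}\qquad\tr(S^2)-\tr(NSNS).
\]
The first is nonpositive when $S\ge0$, and the second is always nonnegative. Also $\tr(NS)\ge0$ when $S\ge0$, so $\det(H+M)$ is nondecreasing in $H$. This proves (b). Statement (c) follows from $\|(H+M)^{-1}\|\le2$.
\end{proof}

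Let $\Per$ be the set of convex functions $f$ on $\R^d$ such that $f-\frac12|\cdot|^2$ is $\mathbb{Z}^d$-periodic. This set is convex and stable under conjugation. The periodic part has second derivative at least $-1$ along each coordinate line, so its partial derivatives are bounded by $1$. Hence
\begin{equation}\label{per}
f-\tfrac12|\cdot|^2\text{ is $\sqrt d$-Lipschitz and has oscillation at most }d,\quad\forall f\in\Per.
\end{equation}

Fix a nondecreasing function $\omega$ with $\omega(0+)=0$ and at most linear growth. Until the end of Subsection 5.2, $B:\R^d\to\R^d$ is a $C^\infty$ map such that
\begin{equation}\label{standing}
\begin{gathered}
B-I\text{ is $\mathbb{Z}^d$-periodic},\\
\ip{Bx-By}{x-y}\ge\tfrac12|x-y|^2,\qquad|Bx-By|\le\omega(|x-y|).
\end{gathered}
\end{equation}
A $C^\infty$ function $f$ is called \emph{$c$-admissible} if $D^2f>0$ and $J(D^2f,DB)\le c$ everywhere. By Lemma \ref{mat}(a), such an $f$ is strongly convex and $cf$ controls $B$.

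For any finite strongly convex function $f$, define
\[
T_f(\xi)=\xi+B(\nabla f^*(\xi)).
\]
This map is Lipschitz. It is bijective, because $\partial f+B$ is maximal monotone and strongly monotone. The area formula gives
\begin{equation}\label{area}
\vol T_f(A)=\int_Aj_f,\qquad j_f(\xi)=\det\big(I+DB(\nabla f^*(\xi))\,D^2f^*(\xi)\big).
\end{equation}
If $f$ is $c$-admissible, then $j_f\le c$. Functions with a lower bound on $j_f$ are produced by Perron's method, in the form familiar from viscosity solutions \cite{CIL}.

\begin{lemma}\label{perron}
Let $G\in\Per$, and let $q:\R\to(0,\infty)$ be continuous and nonincreasing, with $\inf q<1$. Let $\mathcal S$ be the set of $f\in\Per$ such that, almost everywhere,
\[
D^2f>0\quad\text{and}\quad J(D^2f,DB)\le q(f-G).
\]
If $\mathcal S\ne\varnothing$, it has a largest element $\bar f$. This function is strongly convex, and:
\begin{enumerate}
\item[(a)] for every $c>\sup q(\bar f-G)$, it is a uniform limit of $c$-admissible members of $\Per$;
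\item[(b)] for almost every $\xi$, we have $j_{\bar f}(\xi)\ge q(\bar f(x)-G(x))$, where $x=\nabla\bar f^*(\xi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Members of $\mathcal S$ satisfy $q(f-G)\ge1$, so $f-G$ is uniformly bounded above. The maximum of two members belongs to $\mathcal S$: at almost every point it touches one of them from above, and so has at least as large a Hessian. By \eqref{per}, $\bar f=\sup\mathcal S$ is the uniform limit of an increasing sequence $f_n\in\mathcal S$.

Let $\rho_\delta$ be a standard mollifier supported in the ball of radius $\delta$, and let $f\in\mathcal S$. The singular part of $D^2f$ is nonnegative. So Lemma \ref{mat}(b),(c) and Jensen's inequality give
\begin{equation}\label{moll}
\log J\big(D^2(f*\rho_\delta)(x),DB(x)\big)\le\max_{|y-x|\le\delta}\log q(f(y)-G(y))+L\delta,
\end{equation}
where $L$ depends only on $B$. By Lemma \ref{mat}(a), the Hessians of $f_n*\rho_\delta$ have a positive lower bound independent of $n$ and of $\delta\le1$. Hence $\bar f$ is strongly convex and satisfies \eqref{moll}. This proves (a). Letting $\delta\to0$ at the points where $\bar f$ has a second order expansion shows that $\bar f\in\mathcal S$.

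To prove (b), suppose that the inequality fails at a point $\xi$ where $\bar f^*$ is twice differentiable. Put $H_l=(D^2\bar f^*(\xi)+l\varepsilon I)^{-1}$ for $l=1,2$. For small $\varepsilon>0$ we have $J(H_2,DB(x))<q(\bar f(x)-G(x))$. Using the slope $\xi+H_1h$ in the formula $\bar f=\bar f^{**}$, we find that
\[
\bar f(x+h)\ge\bar f(x)+\ip{\xi}{h}+\tfrac12\ip{H_1h}{h}\quad\text{for small }h.
\]
Let $Q(x+h)=\bar f(x)+\delta+\ip{\xi}{h}+\frac12\ip{H_2h}{h}$. Choose first a small ball about $x$ and then a small $\delta>0$. Then $J(H_2,DB)\le q(Q-G)$ on the ball, and $Q<\bar f$ near its boundary, since $H_2<H_1$. Replace $\bar f$ by $\max\{\bar f,Q\}$ on the ball and extend the change periodically. The result is a member of $\mathcal S$ which exceeds $\bar f$ at $x$, a contradiction.
\end{proof}

\begin{lemma}\label{base}
The set $\Per$ contains a $((2e)^d+1)$-admissible function.
\end{lemma}

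\begin{proof}
Apply Lemma \ref{perron} with $G=\frac12|\cdot|^2$ and $q(s)=e^{-s}$. The set $\mathcal S$ contains $G-s$ for large $s$. The map $T_{\bar f}(\xi)-2\xi$ is bounded. Applying \eqref{area} to large cubes shows that the essential infimum of $j_{\bar f}$ is at most $2^d$. By Lemma \ref{perron}(b), $\inf q(\bar f-G)\le2^d$. By \eqref{per}, $\sup q(\bar f-G)\le(2e)^d$. Now use Lemma \ref{perron}(a).
\end{proof}

\subsection{Removing the corners}

Lemma \ref{base} gives no modulus of continuity for $\nabla f$, so limits of such functions could have corners. Smoothing $f$ by a fixed amount may destroy admissibility, since $DB$ can vary arbitrarily fast. We shall smooth $f$ and then restore admissibility by Perron's method. The point is to show that the correction is too small to bring the corners back.

We need two standard facts about a log-concave probability density $\pi$ on $\R^d$ with covariance matrix $\Sigma$; see \cite[Section 5]{LV}. First, the fourth moment of each centered linear functional is at most an absolute constant times the square of its variance. Second,
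\begin{equation}\label{iso}
C_d^{-1}\le(\max\pi)\sqrt{\det\Sigma}\le C_d.
\end{equation}
The next lemma rests on the self-concordance of logarithmic Laplace transforms, as in \cite{BE}.

\begin{lemma}\label{laplace}
There is an absolute constant $\varrho\in(0,1)$ with the following property. Let $f\in\Per$ be smooth and strongly convex, let $0<t<1$, and put
\[
g(x)=t\log\int_{\R^d}\exp\frac{\ip{\xi}{x}-f^*(\xi)}{t}\,d\xi.
\]
Then $g$ is a smooth member of $\Per$. For any $x_1$, the matrix $\Sigma=tD^2g(x_1)$ satisfies $0<\Sigma\le4d\,I$. With $N(h)=|\Sigma^{1/2}h|/t$, we have:
\begin{enumerate}
\item[(a)] $D_g(x_1+h,x_1)\ge\frac t4\min\{N(h)^2,\varrho N(h)\}$ for all $h$;
\item[(b)] on the ellipsoid $x_1+\{N\le\varrho\}$, each of $f$ and $g$ differs from an affine function by at most $C_dt$.
\end{enumerate}
\end{lemma}

\begin{proof}
An integer translation of $\xi$ shows that $g-\frac12|\cdot|^2$ is periodic. The log-concave probability density
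\[
\pi_x(\xi)=\exp\frac{\ip{\xi}{x}-f^*(\xi)-g(x)}{t}
\]
has covariance $\Sigma(x)=tD^2g(x)$ and maximum $\exp((f(x)-g(x))/t)$. In particular $g$ is convex.

Put $W(\xi)=f^*(\xi)-\ip{\xi}{x}+f(x)$. This convex function vanishes at $\nabla f(x)$. Integration by parts gives
\[
\int W\pi_x\le\int\ip{\xi-\nabla f(x)}{\nabla W}\pi_x=td.
\]
Since $W(x)\ge0$, \eqref{per} applied to $f^*$ gives $W(\xi)\ge\frac12|\xi-x|^2-d$. Thus $\Sigma(x)\le4d\,I$.

The third derivative of $g$ is $t^{-2}$ times the third central moment of $\pi_x$. With $\Sigma_s=\Sigma(x_1+sh)$, the moment bound gives an absolute constant $c_0\ge1$ such that
\[
\Big|\frac{d}{ds}\ip{\Sigma_sk}{k}\Big|\le\frac{c_0}{t}\ip{\Sigma_sh}{h}^{1/2}\ip{\Sigma_sk}{k}.
\]
Let $\varrho=1/(4c_0)$ and $N(h)\le\varrho$. Taking $k=h$ shows that $\ip{\Sigma_sh}{h}^{1/2}\le2\varrho t$ for $0\le s\le1$. Taking arbitrary $k$ then gives $\frac12\Sigma\le\Sigma_s\le2\Sigma$. Hence
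\[
\tfrac t4N(h)^2\le D_g(x_1+h,x_1)\le tN(h)^2\quad\text{when }N(h)\le\varrho.
\]
Statement (a) follows by convexity, and we also have (b) for $g$. By \eqref{iso}, $f-g$ has oscillation at most $C_dt$ on the ellipsoid. This proves (b) for $f$.
\end{proof}

\begin{proposition}\label{smooth}
For each $\eta\in(0,1)$ there is $r\in(0,1)$, depending only on $\eta$, $d$ and $\omega$, with the following property. If $f\in\Per$ is $c$-admissible, there is a $(1+\eta)c$-admissible $f^+\in\Per$ such that $\osc(f^+-f)\le\eta$ and
\[
f^+(x+h)+f^+(x-h)-2f^+(x)\le\eta r,\quad\forall x\in\R^d,\ |h|\le r.
\]
\end{proposition}

\begin{proof}
Choose $0<\theta\le\eta/(4d)$ with $(1-\theta)^{-d}\le1+\eta/4$. Put
\[
c_1=(1+\tfrac\eta4)c,\qquad c_2=(1+\tfrac\eta2)c,\qquad\gamma=\min\Big\{\frac{\theta\varrho^2}{32},\frac{\eta^2}{100}\Big\}.
\]
The small number $t$ will be fixed at the end. With $g$ as in Lemma \ref{laplace}, let $F=(1-\theta)f+\theta g$. Define $G\in\Per$ by
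\[
G^*=(1-t)F^*+\tfrac t2|\cdot|^2=F^*+t\psi,\qquad\psi=\tfrac12|\cdot|^2-F^*.
\]
The gradient of $G$ is $t^{-1}$-Lipschitz, and $\psi$ is $\sqrt d$-Lipschitz. By \eqref{per}, $\osc(G-f)\le td+2\theta d$.

Apply Lemma \ref{perron} to $G$ and a function $q$ with $q=c_2$ on $(-\infty,0]$ and $q<1$ on $[\gamma t,\infty)$. The set $\mathcal S$ contains $f-s$ for large $s$. Its largest element satisfies $\bar f\le G+\gamma t$. The function $v=\bar f^*-G^*$ is periodic and $C^1$. Let $\xi_1$ be a point where it attains its maximum $m$. Our aim is to prove that $m<\gamma t$ when $t$ is small.

We first localize near $\xi_1$. Put $x_1=\nabla F^*(\xi_1)$ and
\[
F_1=F-\tfrac\theta2D_g(\cdot,x_1),\qquad v_1=\bar f^*-F_1^*-t\psi=v-(F_1^*-F^*).
\]
The function $F_1$ is the sum of $(1-\theta)f+\frac\theta2g$ and an affine function. By Lemma \ref{mat}(b), it is $c_1$-admissible. Testing the supremum defining $F_1^*(\xi)$ at $\nabla F^*(\xi)$ gives
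\begin{equation}\label{loc}
v_1(\xi)\le v(\xi)-\tfrac\theta2D_g(\nabla F^*(\xi),x_1)\le v(\xi).
\end{equation}
Let
\[
\varepsilon(t)=\sup_{s\ge0}\Big[\sqrt d\,\omega(s)-\frac{s^2}{2t}\Big].
\]
This positive number tends to $0$ with $t$, because $\omega(0+)=0$ and $\omega$ grows at most linearly.

\smallskip
\emph{Claim 1: For $s\ge0$, we have $c_2\vol\{v_1>s\}\le c_1\vol\{v_1>s-t\varepsilon(t)\}$.}

Given $\bar\xi$, let $\xi$ be the point with $T_{F_1}(\xi)=T_{\bar f}(\bar\xi)$. Put $\bar x=\nabla\bar f^*(\bar\xi)$ and $x=\nabla F_1^*(\xi)$. Then $\xi-\bar\xi=B\bar x-Bx$. By the convexity of $\bar f^*$ and $F_1^*$, and by \eqref{standing},
\begin{align*}
v_1(\xi)-v_1(\bar\xi)&\ge\ip{\xi-\bar\xi}{\bar x-x}-t\sqrt d\,|\xi-\bar\xi|\\
&\ge\tfrac12|\bar x-x|^2-t\sqrt d\,\omega(|\bar x-x|)\ge-t\varepsilon(t).
\end{align*}
Consequently,
\[
T_{\bar f}(\{v_1>s\})\subseteq T_{F_1}(\{v_1>s-t\varepsilon(t)\}).
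\]
If $v_1(\bar\xi)>s\ge0$, then Fenchel's inequality and \eqref{loc} give $G(\bar x)-\bar f(\bar x)\ge v(\bar\xi)>0$. So $j_{\bar f}\ge c_2$ almost everywhere on $\{v_1>s\}$, by Lemma \ref{perron}(b). Since $j_{F_1}\le c_1$, the claim follows from \eqref{area}.

\smallskip
Let $\Sigma$ and $N$ be as in Lemma \ref{laplace}, and put $N_*(\zeta)=|\Sigma^{-1/2}\zeta|$. The norm dual to $N$ is $tN_*$.

\smallskip
\emph{Claim 2: We have}
\begin{align*}
\{v_1>m-\gamma t\}&\subseteq\xi_1+\{N_*\le C_d\},\\
\{v_1>m-\gamma t/2\}&\supseteq\xi_1+\{N_*\le\gamma/(8d)\}.
\end{align*}

Suppose that $v_1(\xi)>m-\gamma t$, and write $\nabla F^*(\xi)=x_1+h$. By \eqref{loc}, $D_g(x_1+h,x_1)<t\varrho^2/16$. Lemma \ref{laplace}(a) gives $N(h)<\varrho/2$. By Lemma \ref{laplace}(b), the convex function $F$ is within $C_dt$ of an affine function on $x_1+\{N\le\varrho\}$. So its gradients on $x_1+\{N\le\varrho/2\}$ differ by at most $C_d$ in the norm $N_*$. These gradients include $\xi$ and $\xi_1$, which proves the first inclusion.

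For the second, note that $\nabla v(\xi_1)=0$, so $v(\xi)\ge m-D_{G^*}(\xi,\xi_1)$. The functions $F_1^*$ and $F^*$ have the same value and gradient at $\xi_1$. Therefore, with $\zeta=\xi-\xi_1$,
\[
v_1(\xi)\ge m-D_{F_1^*}(\xi,\xi_1)-\tfrac t2|\zeta|^2.
\]
Since $D_{F_1}\ge\frac\theta2D_g$, Lemma \ref{laplace}(a) gives
\begin{align*}
D_{F_1^*}(\xi,\xi_1)&=\sup_h\big[\ip{\zeta}{h}-D_{F_1}(x_1+h,x_1)\big]\\
&\le t\sup_{s\ge0}\big[sN_*(\zeta)-\tfrac\theta8\min\{s^2,\varrho s\}\big].
\end{align*}
If $N_*(\zeta)\le\gamma/(8d)$, then $N_*(\zeta)\le\theta\varrho/8$, and the last expression is at most $tN_*(\zeta)$. Also $|\zeta|^2\le4dN_*(\zeta)^2$. These bounds give $v_1(\xi)>m-\gamma t/2$, and the claim is proved.

\smallskip
Suppose now that $m\ge\gamma t$. Starting from $s=m-\gamma t/2$, we can apply Claim 1 a total of $n=\lfloor\gamma/(2\varepsilon(t))\rfloor$ times without going below the level $m-\gamma t\ge0$. By Claim 2,
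\[
\Big(\frac{1+\eta/2}{1+\eta/4}\Big)^n\le\Big(\frac{8d\,C_d}{\gamma}\Big)^d.
\]
We fix $t$, depending only on $\eta$, $d$ and $\omega$, so small that this inequality fails and $t(d+4)\le\eta/2$. Then $m<\gamma t$, and conjugation gives $\bar f\ge G-\gamma t$.

Thus $|\bar f-G|\le\gamma t$.  By Lemma \ref{perron}(a), there is a $(1+\eta)c$-admissible $f^+\in\Per$ with $|f^+-G|\le2\gamma t$. We have $\osc(f^+-f)\le4\gamma t+td+2\theta d\le\eta$. Put $r=t\sqrt\gamma$. For $|h|\le r$,
\[
f^+(x+h)+f^+(x-h)-2f^+(x)\le\frac{r^2}{t}+8\gamma t=9\sqrt\gamma\,r\le\eta r.\qedhere
\]
\end{proof}

\subsection{The existence theorem}

\begin{theorem}\label{T5}
Every continuous monotone operator $B:\R^d\to\R^d$ is $D_f$-Lipschitz for some strongly convex $f\in\Leg(\R^d)$. This function is a regularizer of $B$.
\end{theorem}

\begin{proof}
By Lemma \ref{inf} and Theorem \ref{T3}, it suffices to find a strongly convex function in $C^1(\R^d)$ which controls $B$.

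\smallskip
\emph{Claim 1: Every continuous map $A$ satisfying \eqref{standing} is controlled by a convex $C^1$ function.}

The mollifications $A_n$ of $A$ satisfy \eqref{standing} with the same $\omega$. Let $\eta_1=\frac12$. Recursively, let $r_l$ be the number given by Proposition \ref{smooth} for $\eta_l$, and put $\eta_{l+1}=\eta_lr_l/2$. Then $\sum_l\eta_l\le1$ and $\sum_{j>l}\eta_j\le\eta_lr_l$.

For the operator $A_n$, start with the function from Lemma \ref{base} and apply Proposition \ref{smooth} with $\eta_1,\dots,\eta_n$ in turn. We obtain $f_n\in\Per$ which is $c$-admissible for $A_n$, where $c=e((2e)^d+1)$. For each $l\le n$ it satisfies
\begin{equation}\label{second}
f_n(x+h)+f_n(x-h)-2f_n(x)\le3\eta_lr_l,\quad\forall x\in\R^d,\ |h|\le r_l.
\end{equation}
By \eqref{per}, a subsequence of $f_n-f_n(0)$ converges uniformly to some $f\in\Per$. Then $cf$ controls $A$, and $f$ satisfies \eqref{second} for every $l$. For a unit vector $u$, the directional derivatives therefore satisfy $f'(x;u)+f'(x;-u)\le3\eta_l\to0$. So the convex function $f$ is differentiable everywhere, and hence $C^1$.

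\smallskip
\emph{Claim 2: If $\chi\in C_c^\infty(\R^d)$ and $\chi\ge0$, then $W=\chi B$ is controlled by a nonnegative convex $C^1$ function.}

After a change of scale, we may assume that $\chi$ is supported in the open unit cube centered at the origin. We have
\[
\ip{Wx-Wy}{x-y}=\chi(x)\ip{Bx-By}{x-y}+(\chi(x)-\chi(y))\ip{By}{x-y}.
\]
Since $B$ is bounded on the support of $\chi$, this is at least $-\Lambda|x-y|^2$, for some $\Lambda>0$, when $y$ lies in the support. By symmetry, the bound holds for all $x,y$. The $\mathbb{Z}^d$-periodic extension $\widetilde W$ of $W$ satisfies it locally, and hence globally.

Thus $A=I+\widetilde W/(2\Lambda)$ satisfies \eqref{standing} for a suitable $\omega$. By Claim 1, and since $\frac12|\cdot|^2$ controls $-I$, some multiple of $f+\frac12|\cdot|^2$, with $f\in\Per\cap C^1$, controls $\widetilde W$. It controls $W$ as well, because $W=\widetilde W$ in the cube and $W=0$ off a compact subset of the cube. Adding a constant makes it nonnegative.

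\smallskip
We finish by gluing, as in \cite{Hartman}. Let $\{\chi_i\}_{i\ge0}$ be a smooth partition of unity with $\chi_i$ supported in $\{i-1\le|x|\le i+1\}$. Let $f_i$ be given by Claim 2 for $\chi_iB$. Fix a nondecreasing convex $C^1$ function $\Phi$ on $\R$ which vanishes on $(-\infty,0]$ and has slope $1$ on $[1,\infty)$. Put $F_i=f_i$ for $i<4$, and
\[
F_i(x)=\Phi\big(f_i(x)+a_i[\,|x|^2-(i-2)^2]\big)\quad\text{for }i\ge4.
\]
Take $a_i$ so large that the argument of $\Phi$ is nonpositive for $|x|\le i-3$ and exceeds $1$ for $|x|\ge i-\frac32$.

Each $F_i$ is convex and $C^1$. It controls $\chi_iB$, because near the support of $\chi_i$ it is the sum of $f_i$ and a convex quadratic. The sum $\frac12|\cdot|^2+\sum_iF_i$ is locally finite. It is strongly convex and $C^1$, and it controls $B$.
\end{proof}

\subsection{Consequences of Theorem \ref{T5}}

\begin{corollary}
A monotone operator with domain $\R^d$ has a regularizer if and only if it is single-valued and continuous. Any countable family of such operators has a common regularizer $f$. It can be chosen so that, for each operator of the family and each $\alpha>0$, the method \eqref{alg} with a small constant step converges linearly in norm for all $b$ and $C$.
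\end{corollary}

\begin{proof}
The proof of Theorem \ref{T3} shows that an operator with a regularizer is single-valued and hemicontinuous. A hemicontinuous monotone operator on $\R^d$ is continuous.

Conversely, let $f_i$ be given by Theorem \ref{T5} for the $i$-th operator of the family. Choose $\varepsilon_i>0$ so small that $f=\sum_i\varepsilon_if_i$ converges in $C^1$ on every ball. Then $f$ is strongly convex and $D_f\ge\varepsilon_iD_{f_i}$. So every operator of the family is $D_f$-Lipschitz, and \eqref{rate} applies.
\end{proof}

Theorems \ref{T41} and \ref{T5} together give the dichotomy of the title.

\begin{corollary}
Every continuous monotone operator $B:X\to X^*$ has a regularizer if and only if $X$ has finite dimension.
\end{corollary}

Corollary \ref{C31}(b) and Theorem \ref{T42} suggest an \emph{open question}, which we have settled only for the spaces $L^p$. If every Lipschitz monotone operator on $X$ has a regularizer, must $\Leg(X)$ contain a strongly convex function?

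\end{document}
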